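# On the Learning Bias of Herding with Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact line search, the conditional gradient form of herding converges to a probability distribution with the prescribed moments. Bach, Lacoste-Julien and Obozinski (2012) observed that this distribution seems to have nearly minimal entropy. We ask what it actually is, and find that in high dimension the bias can be the opposite. When most features are nearly unbiased bits, line search is locally equivalent to ordinary herding. For independent bits this gives the limiting marginals in closed form, and one nearly deterministic bit is enough to make them the *maximum* entropy marginals. We also show that the entropy never exceeds the logarithm of the condition number by more than a constant. Sparse random means attain this bound asymptotically, although their minimum entropy is at most two bits.

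## 1. Introduction

Given a feature map $\Phi$ on a finite set $\mathcal X$ and a moment vector $\mu$, herding (Welling, 2009) iterates

$$x_{t+1}\in\arg\max_{x\in\mathcal X}\langle w_t,\Phi(x)\rangle,\qquad w_{t+1}=w_t+\mu-\Phi(x_{t+1}).\tag{1}$$

Bach et al. (2012) identified (1) as a conditional gradient algorithm and proposed choosing its step sizes by line search, which matches the moments at a linear rate. They compared the two algorithms on ten independent bits. Herding approached the maximum entropy distribution for generic means, while line search appeared to come close to a minimum entropy solution. This led them to ask whether speed must be traded against entropy.

The speed of line search has been studied extensively since then. To our knowledge, the distribution it produces has not. Which distribution does line search learn, and does it minimize entropy? Our results are as follows.

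- In every finite model, its entropy is at most $\log\kappa+3$, where $\kappa$ is the condition number in the linear rate (Proposition 1).

- When nearly unbiased bits dominate the features, its weights are locally uniform, and the remaining variables follow ordinary herding (Propositions 2 and 3).

- For $d$ independent bits with $\|\mu\|^2=o(d)$, its generic marginals converge to an explicit mixture of product distributions. If $\|\mu\|_\infty\to1$, this mixture is the maximum entropy distribution (Proposition 4).

- With $K$ random means and $d-K$ zero means, $1\ll K\ll d$, its squared error is asymptotic to $d/(9t)$ for $d/K\ll t\ll dK^2$ (Proposition 6). If $\log d\ll K\le d^{1/9}$, its entropy is asymptotic to $\log(dK^2)$, which matches Proposition 1 (Proposition 7).

## 2. The distribution learned by line search

Let $\mathcal M$ be the convex hull of $\Phi(\mathcal X)$ and let $R$ be its diameter. We assume that, within its affine hull, $\mathcal M$ contains the ball of center $\mu$ and radius $b>0$. Set $\kappa=R^2/b^2\ge4$. Logarithms are natural, and $H$ denotes entropy.

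**The algorithm.** Starting from any $g_1=\Phi(x_1)$, line search picks a maximizer $x_{t+1}$ of $\langle\mu-g_t,\Phi(x)\rangle$ and sets

$$g_{t+1}=(1-\rho_t)g_t+\rho_t\Phi(x_{t+1}),\qquad \rho_t=\frac{\langle\mu-g_t,\Phi(x_{t+1})-g_t\rangle}{\|\Phi(x_{t+1})-g_t\|^2}.\tag{2}$$

Ties are broken arbitrarily, and $\rho_t=0$ if $g_t=\mu$.

Let $e_t=\|g_t-\mu\|$. The numerator $\gamma_t$ in (2) is at least $e_t(e_t+b)$, which implies $\rho_t<1$. Moreover $e_t^2-e_{t+1}^2=\rho_t\gamma_t\ge\gamma_t^2/R^2$. This gives the two classical rates, and also $e_t-e_{t+1}\ge b\rho_t/2$. Thus

$$e_t^2\le \frac{R^2}{t},\qquad e_{t+1}^2\le\Big(1-\frac1\kappa\Big)e_t^2,\qquad \sum_{s\ge t}\rho_s\le \frac{2e_t}{b}.\tag{3}$$

**The limit distribution.** Put $U_t=\prod_{s\ge t}(1-\rho_s)$ and $\alpha_t=U_{t+1}-U_t=\rho_tU_{t+1}$. The weighted samples converge to

$$p_\infty=U_1\delta_{x_1}+\sum_{t\ge1}\alpha_t\delta_{x_{t+1}},$$

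so $U_t$ is the final weight of the first $t$ samples. With $w_t=U_t(\mu-g_t)$, the iteration becomes

$$x_{t+1}\in\arg\max_x\langle w_t,\Phi(x)\rangle,\qquad w_{t+1}=w_t+\alpha_t\big(\mu-\Phi(x_{t+1})\big).\tag{4}$$

This is herding with learning rates $\alpha_t$.

**Proposition 1.** *For every model and every $x_1$, $H(p_\infty)\le\log\kappa+3$.*

**Proof.** Let $N$ be a positive random integer with $\mathbb P(N\le t)=U_t$, so that $x_N$ has law $p_\infty$. By (3), $\mathbb P(N>\lceil\kappa\rceil+j)\le2e^{-j/(2\kappa)}$ for $j\ge0$. Hence $\mathbb EN\le\kappa+1+2(2\kappa+1)\le6\kappa$. The geometric law maximizes entropy for a given mean, so $H(p_\infty)\le H(N)\le1+\log(6\kappa)$. ∎

**Independent bits.** This is the model $\mathcal X=\{-1,1\}^d$ with $\Phi(x)=x$. After changing signs we may assume $\mu_i\in[0,1)$. We write

$$r_i=1-\mu_i,\qquad r=\min_i r_i,$$

so that $\kappa=4d/r^2$. The maximum entropy distribution is $\bigotimes_i\mathrm B(\mu_i)$, where $\mathrm B(m)$ is the law on $\{-1,1\}$ with mean $m$.

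The minimum entropy is at most $2\log2$, whatever $d$ and $\mu$ are. Indeed, draw $j\ge1$ with probability $2^{-j}$, and set $x_i=1$ exactly when the $j$-th binary digit of $(1+\mu_i)/2$ is one.

## 3. Related work

### 3.1. Herding and entropy

Herding on one bit is a coding of a circle rotation (Welling & Chen, 2010). Chen & Welling (2016) survey the dynamics, and Yamashita et al. (2023) modify the algorithm to promote entropy. The drift inequality in Proposition 3 is that of Chen et al. (2010). Comparing a slowly varying one-bit quantizer with a rotation through discrepancy bounds is an idea from sigma-delta modulation (Güntürk, 2004). In our case the variation comes from feedback between the bits, and it has to be averaged out.

For independent bits, minimizing entropy is a minimum entropy coupling problem. Such problems can be solved efficiently up to an additive constant (Li, 2021; Compton et al., 2023). The binary digit construction above is classical (Knuth & Yao, 1976).

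### 3.2. Line search in Frank-Wolfe algorithms

Linear convergence to an interior optimum is due to Guélat & Marcotte (1986) and Beck & Teboulle (2004). When the optimum is on the boundary, line search can zigzag and converge slowly (Canon & Cullum, 1968). Wirth et al. (2023) give settings where prescribed step sizes are provably faster, and Halbey et al. (2026) prove lower bounds on curved sets. The number of atoms needed for a given accuracy is studied by Combettes & Pokutta (2023).

These results concern the error or the size of the support. We use the zigzag to determine the weights and the law of the atoms.

## 4. Line search as a herding algorithm

Let $\eta\le1/6$. We call a problem **$\eta$-diluted** if, after multiplying $\Phi$ and $\mu$ by a constant (which does not affect the algorithm), it has the form

$$\mathcal X=\mathcal X_0\times\{-1,1\}^n,\qquad \Phi=(\Phi_0,\sqrt{a_1}\,x_1,\dots,\sqrt{a_n}\,x_n),\qquad a_i>0,\quad\sum_ia_i=1,$$

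where $\Phi_0(\mathcal X_0)$ has squared diameter at most $\eta$ and the $n$ bits have target means in $[-\eta,\eta]$. We call these bits *nearly fair*. The model on $\mathcal X_0$ is arbitrary and may contain further bits. For any bit $i$, the quantities $\mu_i$, $g_{t,i}$ and $w_{t,i}$ refer to the unscaled feature $x_i$.

For example, append $d$ independent bits with $\sum_i\mu_i^2=o(d)$ to any fixed model. At most $\sum_i\mu_i^2/\eta^2$ of them have $|\mu_i|>\eta$. Moving these into $\mathcal X_0$ and scaling by $n^{-1/2}$ shows that the problem is $\eta$-diluted for some $\eta\to0$.

### 4.1. Regularity of the weights

Let $F_t$ and $D_t$ be the contributions of $\Phi_0$ to the numerator and the denominator in (2). Both lie in $[0,\eta]$. We show that the nearly fair bits lock the step size to $2F_t$, which changes slowly.

**Proposition 2.** *In an $\eta$-diluted problem, with universal constants,*

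$$\sum_{t\ge2}|\alpha_t-2U_tF_t|=O(\eta),\qquad \sum_{t\ge2}|\alpha_{t+1}-\alpha_t|=O(\eta).$$

*In particular, $\sup_{t\ge2}\alpha_t=O(\eta)$.*

**Proof.** At the first step every bit changes sign, so $\rho_1=(2+O(\eta))/(4+O(\eta))$. Hence, for every bit,

$$\rho_1=\tfrac12+O(\eta),\qquad g_{2,i}=(1-2\rho_1)x_{1,i}=O(\eta).\tag{5}$$

For $t\ge2$, set

$$y_{t,i}=|\mu_i-g_{t,i}|,\qquad c_{t,i}=|x_{t+1,i}-g_{t,i}|=1-x_{t+1,i}\mu_i+y_{t,i}.$$

Writing $\mathsf E$ for the average over the nearly fair bits with weights $a_i$, we have

$$\rho_t(\mathsf Ec_t^2+D_t)=F_t+\mathsf E[y_tc_t],\qquad y_{t+1,i}=|y_{t,i}-\rho_tc_{t,i}|.\tag{6}$$

Over these bits, let $Y_t=\max_iy_{t,i}$, $\Omega_t=Y_t-\min_iy_{t,i}$ and $\zeta_t=\eta+Y_t$. They satisfy $c_{t,i}\in[1/2,2]$ and $c_{t,i}=1+O(\zeta_t)$.

*A priori bounds.* By (5) and (6), $Y_2$, $\rho_2$ and $e_2^2$ are $O(\eta)$. Since $e_t^2-e_{t+1}^2\ge\rho_t^2/4$, we get $\sum_{t\ge2}\rho_t^2=O(\eta)$. Also $Y_{t+1}\le\max(Y_t-\rho_t/2,2\rho_t)$, so $Y_{t+1}^2\le Y_t^2-\rho_tY_t+5\rho_t^2$. Summing, and using $\sum\alpha_t\le1$, gives

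$$\sum_{t\ge2}\big(\rho_t^2+\rho_tY_t+\alpha_t\zeta_t\big)=O(\eta).\tag{7}$$

*Each step folds the errors.* Let $\sigma_t=F_t+\mathsf Ey_t$. Equation (6) gives first $\sigma_t\le10\rho_t$, and then

$$\rho_t=\sigma_t+O(\zeta_t\rho_t),\qquad y_{t+1,i}=|y_{t,i}-\sigma_t|+O(\zeta_t\rho_t).$$

With $J_t=\mathsf E(y_t-\sigma_t)_+$, it follows that $\mathsf Ey_{t+1}=F_t+2J_t+O(\zeta_t\rho_t)$.

The quantity $F_t$ is a $2\sqrt\eta$-Lipschitz function of the $\Phi_0$-component of $g_t$, and that component moves by at most $\rho_t\sqrt\eta$. Thus $|F_{t+1}-F_t|\le2\eta\rho_t$, and

$$\rho_{t+1}=2F_{t+1}+2J_t+O(\zeta_t\rho_t+\zeta_{t+1}\rho_{t+1}).\tag{8}$$

*Folding shrinks the range.* We claim that the numbers $|y_{t,i}-\sigma_t|$ have range at most $\Omega_t-J_t$. If $\sigma_t\ge Y_t$, then $J_t=0$ and the claim is clear. Otherwise $\sigma_t$ cuts $[\min_iy_{t,i},Y_t]$ into two pieces, and the new range is at most the length of the longer one. The upper piece has length at least $J_t$. So does the lower piece, because $\sigma_t\ge\mathsf Ey_t$ gives $\mathsf E(\sigma_t-y_t)_+\ge J_t$. This proves the claim.

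Therefore $J_t\le\Omega_t-\Omega_{t+1}+O(\zeta_t\rho_t)$. Summation by parts and (7) yield

$$\sum_{t\ge2}U_{t+1}J_t\le\Omega_2+\sum_{t\ge2}\alpha_t\Omega_t+O(\eta)=O(\eta).$$

By (8), $\sum_{t\ge2}U_t|\rho_t-2F_t|=O(\eta)$. Since $|\alpha_t-U_t\rho_t|\le\rho_t^2$, the first bound follows. The second follows from the first and $|U_{t+1}F_{t+1}-U_tF_t|\le3\eta\alpha_t$. The last assertion holds because $\alpha_t\to0$. ∎

### 4.2. Equivalence with herding

Fix a finite model $(\mathcal Z,\Psi)$ and a point $m$ in the relative interior of its marginal polytope. Consider runs of ordinary herding for this model, with bounded initial weights, arbitrary tie-breaking and lengths tending to infinity. Let $\mathcal H(m)$ be the convex hull of all limits of their empirical distributions.

Suppose the model consists of $k$ independent bits, and that $1,m_1,\dots,m_k$ are linearly independent over $\mathbb Q$. We call such means *generic*. Then

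$$\mathcal H(m)=\Big\{\bigotimes_{i\le k}\mathrm B(m_i)\Big\}.\tag{9}$$

Indeed, $w_{t,i}$ enters $[m_i-1,m_i+1]$ in bounded time and stays there. It rotates by $m_i+1$ modulo $2$, and the output is its sign. Weyl's equidistribution theorem, which is uniform in the starting point, gives (9).

**Proposition 3.** *Consider $\eta$-diluted problems with $\eta\to0$ that contain $(\mathcal Z,\Psi,m)$, up to scale, as an orthogonal factor.*

*(a) Let $I\subset[2,\infty)$ be a time interval, depending on the problem, at whose start the unscaled $\Psi$-component of $w_t$ is $o(1)$. Then the $\mathcal Z$-marginal of $\sum_{t\in I}\alpha_t\delta_{x_{t+1}}$ is within $o(1)$ of $(\sum_{t\in I}\alpha_t)\,\mathcal H(m)$.*

*(b) If the problems also contain an independent bit whose mean tends to $1$, then the $\mathcal Z$-marginal of $p_\infty$ is within $o(1)$ of $\mathcal H(m)$.*

**Proof.** In this proof, $w_t$, $R$ and $b$ refer to the factor $\mathcal Z$, which follows (4) on its own. Thus

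$$\|w_{t+1}\|^2\le\|w_t\|^2-2b\alpha_t\|w_t\|+R^2\alpha_t^2.$$

The norm therefore drops by at least $b\alpha_t/2$ when $\|w_t\|\ge R^2\alpha_t/b$, and it never grows by more than $R\alpha_t$. With $L=R^2/b+R$ and $v_t=(\|w_t\|-L\alpha_t)_+$, this gives

$$v_{t+1}\le(v_t-b\alpha_t/2)_++L|\alpha_{t+1}-\alpha_t|.$$

By Proposition 2, $\sum_{t\in I}\min(v_t,b\alpha_t/2)=o(1)$. So the times with $\|w_t\|>(L+b)\alpha_t$ have total weight $o(1)$.

Fix $T$. Call $t$ regular if $[t,t+T)\subset I$, $\alpha_t>0$, $\|w_t\|\le(L+b)\alpha_t$, and $|\alpha_{t+j}/\alpha_t-1|\le\sqrt\eta$ for all $j<T$. By Proposition 2, the other times in $I$ have total weight $o(1)$. For the same reason, we may replace each $\delta_{x_{t+1}}$ by $T^{-1}\sum_{j=1}^T\delta_{x_{t+j}}$ at a total cost of $O(T\eta)$.

There are finitely many words in $\mathcal Z^T$. Suppose one of them follows a regular time for arbitrarily small $\eta$. A limit point of $w_t/\alpha_t$ is then an initial weight, of norm at most $L+b$, from which herding can produce this word. For small $\eta$, all words following regular times are therefore herding words. As $T\to\infty$, their empirical distributions approach $\mathcal H(m)$ uniformly, which proves (a).

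For (b), one of $x_1,x_2$ gives the biased bit the value $-1$, so its weight in $p_\infty$ is $o(1)$. By (5), this weight is $(1/2+O(\eta))U_2$. Hence $U_2\to0$ and $w_2\to0$, and (a) applies to $I=[2,\infty)$. ∎

Irrelevant features can thus give line search the learning bias of herding, in any finite model. Two extra bits suffice: a fair bit whose feature has a large scale, and a bit with mean close to $1$. Append them to $k$ bits with generic means. The entropy of $p_\infty$ is then within $\log2+o(1)$ of the *maximum* possible on these $k+2$ bits.

## 5. Independent bits in high dimension

From now on $\Phi(x)=x$ on $\{-1,1\}^d$, and $\mu_i\ge0$.

### 5.1. The limiting marginals

**Proposition 4.** *Let $d\to\infty$ with $\|\mu\|^2=o(d)$ and $r\to r_*$. Suppose that the first $k$ means are fixed generic numbers $m_1,\dots,m_k$, and that the first $k$ coordinates of $x_1$ form a fixed vector $\xi$. Then the law of the first $k$ bits under $p_\infty$ converges to*

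$$q=\frac{r_*}{2}(\delta_\xi+\delta_{-\xi})+\int_{r_*}^1\bigotimes_{i\le k}\mathrm B\big(m_i(u)\big)\,du,\qquad m_i(u)=\begin{cases}1&\text{if }u<\dfrac{r_*}{1-m_i},\\[2mm] m_i&\text{otherwise.}\end{cases}$$

*If $r_*=0$, then $q$ is the maximum entropy distribution.*

**Proof.** The problem is $\eta$-diluted with $\eta\to0$, where $\mathcal X_0$ consists of the bits in $A=\{i:\mu_i>\eta\}$.

From time $2$, bit $i$ outputs $+1$ until $w_{t,i}$ first becomes nonpositive. Up to that time, (4) gives $w_{t,i}=U_2(1-g_{2,i})-r_iU_t$. At that time $w_{t,i}=O(\eta)$, and this persists because

$$|w_{t+1,i}|\le\max(|w_{t,i}|-r\alpha_t,\,2\alpha_t).\tag{10}$$

Hence, uniformly in $i$ and $t\ge2$,

$$w_{t,i}=(U_2-r_iU_t)_++O(\eta).\tag{11}$$

We next show that $U_2=r+O(\eta)$. Letting $t\to\infty$ in (11) gives $U_2\le r+O(\eta)$.

For the converse, let $Z_t=\max_{i\in A}|w_{t,i}|$. Since $4|A|/n\le\eta$, we have $U_tF_t\le\eta Z_t/2$. At a step with $\alpha_t\le4U_tF_t$, we thus have $\alpha_t\le Z_t/3$, and (10) gives $Z_{t+1}\le Z_t-r\alpha_t$. The other steps have total weight $O(\eta)$ by Proposition 2, and each increases $Z_t$ by at most $2\alpha_t$. Summing from $t$ onwards,

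$$r(1-U_t)\le Z_t+O(\eta).$$

If $U_2<r$, apply this at the first $t\ge2$ with $U_t\ge U_2/r$. There $Z_t=O(\eta)$ by (11), and $U_t\le U_2/r+O(\eta)$. We obtain $r\le U_2+O(\eta)$, as required.

By (5), the weights of $x_1$ and $x_2=-x_1$ both tend to $r_*/2$. Now take a compact interval in $(r_*,1)$ that avoids the thresholds $r_*/(1-m_i)$, and consider the times when $U_t$ lies in it. Their total weight tends to its length. By (11), the bits whose threshold lies above the interval output $+1$, and the others have $w_{t,i}=O(\eta)$. Proposition 3(a) and (9) give the joint law of the latter. Exhausting $(r_*,1)$ by such intervals proves the result. ∎

By concavity,

$$H(q)\ge\sum_{i\le k}\Big(1-\frac{r_*}{1-m_i}\Big)H(\mathrm B(m_i)).$$

Each bit thus contributes at least a fraction of its entropy that is set by the single most biased bit in the model.

### 5.2. Speed for sparse random means

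Let $\mu_1,\dots,\mu_K$ be independent and uniform on $[0,1]$, which is equivalent to uniform on $[-1,1]$. Let the other $n=d-K$ means be zero. We assume $K\to\infty$ and $K=o(d)$, so the problem is $\eta$-diluted with $\eta=4K/n\to0$. By Proposition 4, the law of the first $k$ bits tends to the maximum entropy distribution, for every fixed $k$.

Let $N(v)=\#\{i\le K:r_i\le v\}$. We use two classical facts.

- $\mathbb P(\sup_{v>0}N(v)/(Kv)>B)\le1/B$ (Daniels, 1945).
- If $Kv_0\to\infty$, then $N(v)/(Kv)\to1$ in probability, uniformly on $[v_0,1]$ (Wellner, 1978).

Let $\mathcal E_B$ be the event that $r\le B/K$ and $N(v)\le BKv$ for all $v$. Its probability is at least $1-1/B-e^{-B}$.

For $t\ge2$, put $\Pi_t=U_2/U_t=\prod_{2\le s<t}(1-\rho_s)$ and $\Pi_{t,i}=(1-g_{2,i})\Pi_t=(1+O(\eta))\Pi_t$. Call a bit $i\le K$ *pinned* at time $t$ if $\Pi_{t,i}>r_i$, and call all other bits *free*. By induction, a pinned bit satisfies $1-g_{t,i}=\Pi_{t,i}$ and outputs $+1$. The contribution of the pinned bits to $F_t$ is therefore

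$$G_t=\frac1n\sum_{i\le K}\Pi_{t,i}(\Pi_{t,i}-r_i)_+.$$

**Proposition 5.** *On $\mathcal E_B$, for large $d$ and all $t\ge2$, the step $\rho_t$ and the errors $y_{t,i}$ of the free bits are $O(\eta\Pi_t^3)$. For $t\ge3$,*

$$\rho_t=2G_t+O(\eta^2\Pi_t^3).$$

*The constants depend only on $B$.*

**Proof.** Take $L$ large in terms of $B$, and then $\eta$ small in terms of $L$. We show by induction that $\rho_t\le L\eta\Pi_t^3$, and that $y_{t,i}\le3L\eta\Pi_t^3$ for free bits. Both hold at $t=2$ by (5) and (6).

A free bit has $c_{t,i}\ge r_i\ge\Pi_t/2$, so $y_{t+1,i}\le\max(y_{t,i}-\rho_t\Pi_t/2,\,2\rho_t)$. A bit that has just become free has $y_{t+1,i}\le2\rho_t$. In one step the bound $3L\eta\Pi_t^3$ decreases by at most $9L\eta\Pi_t^3\rho_t\le\rho_t\Pi_t/2$, and it remains above $2\rho_t$. This propagates the bound on the errors, and gives $F_{t+1}=G_{t+1}+O(L\eta^2\Pi_{t+1}^3)$.

By (6), all bits with zero mean have the same error. Hence $J_t=0$, and (8) becomes

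$$\rho_{t+1}(1+O(L\eta))=2G_{t+1}+O(L^2\eta^2\Pi_{t+1}^3).$$

On $\mathcal E_B$ we have $G_{t+1}\le2B\eta\Pi_{t+1}^3$. This closes the induction and proves the formula. ∎

**Proposition 6.** *If $T=o(dK^2)$, then in probability, uniformly for $2\le t\le T$,*

$$\|g_t-\mu\|^2=(1+o(1))\,\frac{d}{9t+3d/K}.$$

**Proof.** Choose $v_0$ with $Kv_0\to\infty$ and $v_0^3(1+KT/d)\to0$. While $\Pi_t\ge v_0$, integrating the estimate $N(v)\sim Kv$ gives

$$G_t\sim\frac{K\Pi_t^3}{2d},\qquad\sum_{i\text{ pinned}}y_{t,i}^2\sim\frac{K\Pi_t^3}{3}.$$

By Proposition 5, the free bits add only $O(d\eta^2\Pi_t^6)=o(K\Pi_t^3)$ to the squared error, and $\rho_t\sim K\Pi_t^3/d$ for $t\ge3$. Hence $\Pi_{t+1}^{-3}-\Pi_t^{-3}\sim3K/d$, and $\Pi_t^{-3}\sim1+3Kt/d$. In particular, $\Pi_t\ge v_0$ up to time $T$. Substituting into $K\Pi_t^3/3$ gives the result on $\mathcal E_B$, and $B$ is arbitrary. ∎

For comparison, independent sampling has mean squared error asymptotic to $d/t$, and herding from $w_0=0$ has squared error at most $4d/t^2$. Here $\kappa$ is of order $dK^2$. For $d/K\ll t\ll\kappa$, line search therefore improves on Monte Carlo by exactly a factor of nine, although the optimum is interior.

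### 5.3. Entropy for sparse random means

**Proposition 7.** *Suppose $K/\log d\to\infty$ and $K=o(d)$. Then, in probability,*

$$(1-o(1))\log(d/K)\le H(p_\infty)\le\log(dK^2)+O(1).$$

*If moreover $K\le d^{1/9}$, then*

$$H(p_\infty)=(1+o(1))\log(dK^2)=(1+o(1))\log\kappa.$$

**Proof.** The upper bound is Proposition 1. For the lower bounds, we find long blocks of time in which no state occurs more than a bounded number of times. Fix $\varepsilon>0$ and $B$, and work on $\mathcal E_B$. Constants may depend on both.

*Step 1: the times that carry the weight.* We first check that $U_2=\lim_t\Pi_t$ is asymptotic to $r$. Since $g_t\to\mu$, we have $\lim_t\Pi_{t,i}\le r_i$ for all $i\le K$, so $U_2\le(1+O(\eta))r$. The reverse bound is clear if some bit stays pinned forever. Otherwise, consider the first time with no pinned bit. There $\Pi_t\sim r$, and $e_t=O(\sqrt d\,\eta r^3)$ by Proposition 5. By (3), the remaining steps sum to $O(\sqrt d\,\eta r^2)=o(1)$, as needed.

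Let $I=\{t:\varepsilon\le U_t\le1-\varepsilon\}$ and $\tau=1/(dK^2)$. On $I$ we have $(1+\varepsilon/2)r\le\Pi_t\le2r/\varepsilon$. So $O(1)$ bits are pinned, $G_t\asymp\tau\asymp\eta\Pi_t^3$, and $G_{t+1}/G_t=1+O(\tau)$. Proposition 5 gives

$$\alpha_t\asymp\rho_t\asymp\tau,\qquad \rho_t=2G_t(1+O(\eta)),\qquad\alpha_{t+1}/\alpha_t=1+O(\eta).\tag{12}$$

For a free bit $i\le K$, define its phase $\phi_{t,i}=w_{t,i}/(2\alpha_t)$, which is $O(1)$, and let $\theta_i=(1+\mu_i)/2$. By (4),

$$\phi_{t+1,i}=\phi_{t,i}+\frac{\mu_i-x_{t+1,i}}2+\Big(1-\frac{\alpha_{t+1}}{\alpha_t}\Big)\phi_{t+1,i}.\tag{13}$$

The middle term equals $\theta_i$ modulo $1$, and the last term is $O(\eta)$.

The distance $z_t$ from $\phi_{t,i}$ to $[\theta_i-1,\theta_i]$ satisfies $z_{t+1}\le(z_t-r_i/2)_++O(\eta)$. If $\eta=o(r_i)$, it is therefore $O(\eta)$ after $O(1/r_i)=O(K)$ steps. This applies to the bits with $\mu_i\le1/2$, which are free throughout $I$. When $K\le d^{1/9}$, it applies to all free bits $i\le K$.

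Cut $I$ at the $O(1)$ times when a bit becomes free, and discard $O(K)$ steps at both ends of each piece. Tile the rest with blocks of length $T$, where $T=\lfloor\lambda/\eta\rfloor$ for the first claim and $T=\lfloor\lambda/\tau\rfloor$ for the second. For a small constant $\lambda$, the blocks carry weight at least $1-3\varepsilon$.

We will show that in every block, with first time $s$, each bit $i\le K$ with $\mu_i\le1/2$ satisfies

$$\operatorname{dist}\big(\phi_{t,i}-\phi_{s,i}-(t-s)\theta_i',\ \mathbb Z\big)\le\tfrac1{50}.\tag{14}$$

Here $\theta_i'$ is a deterministic Lipschitz function of $\mu_i$ with slope in $[1/3,1]$. For $T=\lfloor\lambda/\eta\rfloor$ and $\lambda$ small, (14) follows at once from (13), with $\theta_i'=\theta_i$.

*Step 2: averaging the feedback when $K\le d^{1/9}$.* In this range $\eta^2=O(\tau)$. Let $y_t=O(\tau)$ be the common error of the bits with zero mean. For them, (6) reads

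$$\rho_t(1+y_t)-y_t=\frac{F_t-\rho_tD_t}{1+y_t}.$$

The right side is positive by (12), so it equals $y_{t+1}$. Consequently,

$$\rho_t=(F_t-\rho_tD_t)+(F_{t-1}-\rho_{t-1}D_{t-1})+O(\tau^2).$$

For a free bit $j\le K$, put

$$\psi_{t,j}=(1-x_{t+1,j}\mu_j)\,(1-x_{t+1,j}\mu_j-2|\phi_{t,j}|).$$

We have $y_{t,j}=2\rho_t|\phi_{t,j}|+O(\tau^2)$, and the pinned bits contribute $O(\tau)$ to $D_t$. Hence

$$F_t-\rho_tD_t=G_t-\frac{\rho_t}{n}\sum_j\psi_{t,j}+O(\tau^2),$$

where the sum is over the free bits $j\le K$. With (12), this gives

$$\rho_t=2G_t\Big(1-\frac1n\sum_j(\psi_{t,j}+\psi_{t-1,j})+O(\tau)\Big).$$

Equation (13) becomes

$$\phi_{t+1,i}\equiv\phi_{t,i}+\theta_i+\frac1n\sum_j\phi_{t+1,i}\,(\psi_{t+1,j}-\psi_{t-1,j})+O(\tau)\pmod1.\tag{15}$$

We average the sum over windows of length $S=\lceil\sqrt d\rceil$. Let $\Delta_{ij}$ be the largest discrepancy of $S$ consecutive points in an orbit of the rotation by $(\theta_i,\theta_j)$. The Erdős–Turán–Koksma inequality (Kuipers & Niederreiter, 1974, Ch. 2) states that

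$$\Delta_{ij}=O\bigg(\frac1S+\sum_{l\in\mathbb Z^2,\ 0<\|l\|_\infty\le S}\frac{\big|S^{-1}\sum_{t<S}e^{2\pi\mathrm i\,t(l_1\theta_i+l_2\theta_j)}\big|}{\max(1,|l_1|)\max(1,|l_2|)}\bigg).$$

For $i\ne j$, the variable $l_1\theta_i+l_2\theta_j$ has density at most $4$ modulo $1$, so each numerator has mean $O(S^{-1}\log S)$. With probability tending to one, therefore,

$$\sum_{i\ne j}\Delta_{ij}\le K^2d^{-1/2}\log^4d.$$

Within a window, the phases follow exact rotations up to $O(S\eta)$. Away from $O(\eta)$-neighborhoods of $0$ and $\theta_j$, both $\phi_{t,j}$ and $\psi_{t,j}$ are given by bounded, piecewise Lipschitz functions of $\phi_{t,j}$ modulo $1$, with at most two jumps. An exact orbit spends a fraction $O(S\eta+\Delta_{ij})$ of the window within $O(S\eta)$ of a jump.

The Koksma–Hlawka inequality (same reference) bounds an integration error by the Hardy–Krause variation times the discrepancy. Thus the window average of the $j$-th summand in (15) equals its integral over uniform phases, up to $O(S\eta+\Delta_{ij})$. For $j=i$, we use the one-dimensional discrepancy, which is at most any $\Delta_{ij'}$.

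For $j\ne i$, the integral factorizes. It vanishes because $\psi_{t+1,j}$ and $\psi_{t-1,j}$ have the same integral. For $j=i$, it is a function $\omega(\mu_i)$. This function is Lipschitz, since the integrand is bounded and piecewise Lipschitz in the phase and in $\mu_i$, with jump positions affine in $\mu_i$.

Set $\theta_i'=\theta_i+\omega(\mu_i)/n$. Summing (15) over at most $T$ steps, the left side of (14) is at most

$$O(T\tau)+O(S\eta)+O\Big(\frac Tn\big(KS\eta+K^2d^{-1/2}\log^4d\big)\Big)=O(\lambda)+O\big(K^4d^{-1/2}\log^4d\big).$$

This proves (14) for small $\lambda$ and large $d$.

*Step 3: states rarely repeat.* Let $\Lambda$ be a set of $\ell=3000$ integers. Call $\theta$ *bad* for $\Lambda$ if $\Lambda\theta$ misses some arc of length $1/8$ in $\mathbb R/\mathbb Z$.

For independent uniform $\theta$ and $\varphi$, the points $j\theta+\varphi$, $j\in\Lambda$, are pairwise independent. By Chebyshev's inequality, they all miss $[0,1/16)$ with probability at most $15/\ell$. For a bad $\theta$, this happens for a set of $\varphi$ of measure at least $1/16$. So the bad values have measure at most $240/\ell$.

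Independently for each $i\le K$, with probability at least $1/2-720/\ell\ge1/4$, we thus have $\mu_i\le1/2$ with $\theta_i'$ not bad. Since $(d^2+1)^\ell(3/4)^K\to0$, with probability tending to one such a bit exists for every $\Lambda\subset\{0,\dots,d^2\}$ of size $\ell$.

Suppose that a state is produced at $\ell$ times $s+\Lambda$ of one block. At these times, the phase of each bit with $\mu_i\le1/2$ lies within $O(\eta)$ of a single one of the intervals $[0,\theta_i]$ and $[\theta_i-1,0]$. Both have length at most $3/4$. By (14), $\Lambda\theta_i'$ lies in an arc of length less than $7/8$. All these $\theta_i'$ are then bad, which is a contradiction.

By (12), the normalized measure carried by each block therefore has atoms of mass $O(1/T)$. Concavity of entropy gives $H(p_\infty)\ge(1-3\varepsilon)(\log T-O(1))$. Since $\varepsilon$ and $B$ are arbitrary, both lower bounds follow. ∎

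For $K=\lfloor d^\beta\rfloor$ with $0<\beta\le1/9$, the entropy is $(1+2\beta+o(1))\log d$. Every local minimizer of entropy under the moment constraints has at most $d+1$ atoms, and so does the output of the minimum-norm-point algorithm (Wolfe, 1976). Line search thus has more entropy than any of these.

## 6. Conclusion

Line search has no intrinsic bias towards minimum entropy. Its entropy is bounded by the logarithm of its condition number, which accounts for low values on small, well-conditioned problems. On sparse random means it asymptotically attains this bound, and its marginals on the biased bits tend to those of the maximum entropy distribution. In this sense there is a sharp trade-off between speed and entropy, of the kind that Bach et al. (2012) asked about.

Our analysis of the limit requires most bits to be nearly fair. When all $d$ means are uniform, Proposition 1 gives $H(p_\infty)\le3\log d+O(1)$ in probability, but we have no matching lower bound. We conjecture that $H(p_\infty)\sim\log(dK^2)$ holds up to $K=d$.
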